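# Sharp Recovery Thresholds for the Spiked Mixture Model with Many Random Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the spiked mixture model (SMM), each of $N$ observations in $\mathbb R^d$ is a randomly scaled, noisy copy of one of $K$ signals. We determine, with exact constants, how many observations are needed when $K\to\infty$ and the signals are equally likely independent Gaussian vectors. The number of signals may far exceed the dimension. For Gaussian scalings, a fixed signal-to-noise ratio (SNR) $\lambda>1$ and $d\ge(\ln K)^{16}$, there is an all-or-nothing transition at an explicit multiple of $dK^{1+1/\lambda}\sqrt{\ln K}\,\ln\ln K$. The transition persists when $\lambda$ grows more slowly than $\ln K$. For $\lambda\gtrsim\ln K$ and $N\asymp dK\ln K/\lambda^2$, we find the optimal segmentation accuracy and signal correlation for any scaling law of finite variance, under growth conditions on $N/K$ and away from transition points. In this second regime, precisely the observations above an explicit brightness level can be labeled. A global maximizer of the SMM likelihood labels almost all of them, even when the scalings are not Gaussian. We make no claim about running time.

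## I. Introduction

A pixel of a spectral image, or a packet at an antenna array, often carries one signal from a large catalogue, multiplied by an unknown gain and buried in noise. Before designing an estimator for such data, one would like to know whether they contain the signals at all, and which observations can be traced to their source.

Delacour et al. [1] proposed the spiked mixture model for this setting. They derived an expectation-maximization (EM) algorithm for its likelihood, and found experimentally that it outperforms a Gaussian mixture model (GMM) at low SNR. Their case for maximum likelihood estimation (MLE) rests on classical asymptotics, with $K$ and $d$ fixed. This leaves open how many observations are needed as the noise and the catalogue grow. It also leaves open why a likelihood built on centered Gaussian scalings should segment non-negative data well.

For fixed $K$ and $N\asymp d$, variational formulas describe the optimal error of low-rank models [2], [3]. For many components, the closest work concerns spherical GMMs, in which all scalings equal one. Banks et al. [4] located the large-$K$ threshold within a factor $\sqrt2$ in SNR, and Even et al. [5] located it up to constants for growing $K$. Romanov et al. [6] found the noise level at which missing labels start to increase the sample complexity, and gave lower bounds beyond that level. Carpentier and Verzelen [7] recently studied low-degree polynomials for $K\gg d$. For one sparse signal, all-or-nothing transitions were proved in [8], [9]. The exponent $1+1/\lambda$ appears in the scalar detection boundary of Cai, Jeng and Jin [10], where there is no direction to learn. We are not aware of earlier sharp thresholds for the SMM with growing $K$.

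Section II states our two theorems. The first gives the sharp sample size at low SNR, where the signals must be learned from a vanishing fraction of unusually bright observations. The second gives the optimal segmentation and signal estimate at higher SNR, and shows that the MLE of [1] attains the former. Section III compares the SMM with the GMM, and Section IV evaluates the thresholds for several scaling laws.

The proofs, in the appendices, use several existing ideas. Conditioning before a moment computation is familiar from [4], [9], [11]. A search over single candidate signals is used in [6]. Maximization over the recoverable part of a planted structure appears in [12], and the transfer of a property from a planted model follows the idea of [13].

## II. Recovery thresholds for the spiked mixture model

We observe the columns of $Y=[y_1,\dots,y_N]\in\mathbb R^{d\times N}$, where

$$
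y_i=\alpha_i x_{z_i}+\varepsilon_i,\qquad z_i\sim\mathrm{Unif}[K],\quad \varepsilon_i\sim\mathcal N(0,I),\quad x_k\sim\mathcal N\!\left(0,\tfrac{\lambda}{d}I\right). \tag{1}
$$

The labels, noise vectors and spikes are mutually independent, and independent of the scalings $\alpha_i$. The SNR $\lambda$ is the mean energy of a spike divided by the noise variance of one coordinate. We write

$$
n=N/K,\qquad L=\ln K,\qquad u_k=x_k/\|x_k\|,\qquad T_k=\{i:z_i=k\}.
$$

Limits are taken as $K\to\infty$, with $N,d,\lambda$ depending on $K$. "With high probability" (w.h.p.) means with probability tending to one.

### A. Low SNR

Put $\Lambda=L/\lambda$ and

$$
N_*=c(\lambda)\,d\,K^{1+1/\lambda}\sqrt\Lambda\,\ln\Lambda,\qquad
c(\lambda)=\frac{(1+1/\lambda)(1+\lambda)^{1/(2\lambda)}\sin(\pi/\lambda)}{2\sqrt\pi}. \tag{2}
$$

**Theorem II.1.** *Let the $\alpha_i$ be i.i.d. $\mathcal N(0,1)$. Fix $\lambda_0>1$ and $\epsilon\in(0,1)$, and assume $\lambda\ge\lambda_0$, $\Lambda\to\infty$ and $d\ge L^{16}$.*

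*(a) If $N\ge(1+\epsilon)N_*$, an estimator that knows $K$ and $\lambda$ returns unit vectors $\hat u_1,\dots,\hat u_K$ such that, w.h.p. and after relabeling, $\min_k\langle\hat u_k,u_k\rangle^2\ge1-o(1)$.*

*(b) If $N\le(1-\epsilon)N_*$, every estimator returning $K$ unit vectors satisfies*

$$
\mathbb E\,\frac1K\sum_k\max_j\langle\hat u_j,u_k\rangle^2\to0 .
$$

With known labels and fixed $\lambda$, order $dK$ observations give positive correlation. Hiding the labels therefore costs a factor $K^{1/\lambda+o(1)}$. For fixed $\lambda<1$ and $d\ge L^{16}$, we prove only that the conclusion of (b) holds when $N=o(dK^2)$.

### B. Moderate and high SNR

We now allow arbitrary deterministic scalings, under two assumptions.

- **(H1)** The empirical law of the $\alpha_i$ converges, together with its second moment, to the law of a variable $\alpha$ with $0<\mathbb E\alpha^2<\infty$. Moreover, $\max_i\alpha_i^2=o(n/L)$ and $\ln d\le n$.
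- **(H2)** $\theta:=\lambda n/d\to\theta_0\in[0,\infty)$ and $\beta:=\lambda^2n/(2dL)\to\beta_0\in(0,\infty)$.

Random scalings are covered by conditioning on them. For Gaussian scalings, the bound on the maximum holds when $n\gg L^2$. Assumption (H2) corresponds to $\lambda\gtrsim L$ and $N\asymp dKL/\lambda^2$.

Let $m(p)$ be the integral over $[0,p]$ of the decreasing rearrangement of $\alpha^2$. It is the energy in the brightest fraction $p$ of the observations. With $\psi(x)=x-\ln(1+x)$, define

$$
\Psi(m)=\frac{\beta_0}{\theta_0^2}\,\psi(\theta_0m),\qquad
\Phi(p)=\Psi(m(p))-p,\qquad \Phi_*=\max_{0\le p\le1}\Phi(p), \tag{3}
$$

where $\Psi(m)=\beta_0m^2/2$ if $\theta_0=0$. In units of $NL$, the first term of $\Phi$ is the evidence carried by the selected observations, and the second is the cost of naming their labels.

We assume that $\Phi$ has a unique maximizer $p_*$. Since $\Phi_*$ is convex in $\beta_0$, this excludes at most countably many $\beta_0$ for each $\theta_0$. Set

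$$
m_*=m(p_*),\qquad s_*=\Psi'(m_*)=\frac{\beta_0m_*}{1+\theta_0m_*}.
$$

Call observation $i$ *bright* if $s_*\alpha_i^2>1$, and *dim* otherwise. By Lemma B.1, the fraction of bright observations tends to $p_*$.

By the *MLE* we mean any global maximizer, over $\pi_j$, $x_j$ and $\sigma^2$, of the likelihood of [1],

$$
\prod_{i=1}^N\sum_{j=1}^K\pi_j\,p_{\mathcal N(0,\,x_jx_j^{\mathsf T}+\sigma^2I)}(y_i).
$$

Its clusters $\hat C_1,\dots,\hat C_K$ are obtained by assigning each observation to a component of largest responsibility.

**Theorem II.2.** *Assume (H1), (H2) and uniqueness of $p_*$. Each of the following holds w.h.p.*

*(a) Any estimator of the labels, even one that knows the scalings, labels only $o(N)$ dim observations correctly, under the best permutation of the labels.*

*(b) Any such estimator returning $K$ unit vectors has $\max_j\langle\hat u_j,x_k\rangle^2\le(2s_*+o(1))L$ for all but $o(K)$ indices $k$.*

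*(c) After a permutation, the MLE labels all but $o(N)$ bright observations correctly. Its accuracy therefore tends to the optimal value $p_*$.*

*(d) Let $p_*>0$. Let $\hat S_j$ maximize the spectral norm $\|Y_S\|$ over $S\subseteq\hat C_j$ with $|S|\le p_*n$, and let $\hat u_j$ be the leading left singular vector of $Y_{\hat S_j}$. After relabeling, $\langle\hat u_k,x_k\rangle^2=(2s_*+o(1))L$ for all but $o(K)$ indices $k$.*

The MLE in (c) is given only $K$. The trimming step in (d) also uses $p_*$.

## III. Comparison with standard GMM

Constant scalings $\alpha_i=1$ turn (1) into a spherical GMM, which serves as a benchmark. Then $m(p)=p$ and $\Phi$ is convex, so the accuracy jumps from zero to one at $\Psi(1)=1$. For $\theta_0=0$ this reads $\lambda^2n/d=4L$, in agreement with the value conjectured in [4].

Every scaling law with $\mathbb E\alpha^2=1$ has the same value $\Phi(1)=\Psi(1)-1$. At equal energy, random scaling therefore never raises the threshold for positive accuracy. It can lower that threshold, because a bright minority can be found first.

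The GMM used as a baseline in [1] fits a full covariance matrix to each component. Under (H2), $n/d=\theta^2/(2\beta L)\to0$. Its sample covariances would thus be singular even with the true labels, at sample sizes where the SMM likelihood already segments optimally.

The usual spectral threshold [14], for a covariance spike of size $\lambda/K$, is $N=dK^2/\lambda^2$. This exceeds (2) by a factor $K^{1-1/\lambda+o(1)}$, and exceeds the sample size in Theorem II.2 by a factor of order $K/\ln K$.

## IV. Applications

Suppose that $\lambda\gg L$, so that $\theta_0=0$, and that (H1) holds. By (3), segmentation becomes possible at

$$
N=2\beta_c\,\frac{dK\ln K}{\lambda^2},\qquad \beta_c=\inf_{0<p\le1}\frac{2p}{m(p)^2}.
$$

The table lists four laws, normalized to $\mathbb E\alpha^2=1$. The Gaussian row is a numerical evaluation.

| Scaling law | $\beta_c$ | Accuracy just above $\beta_c$ |
|---|---|---|
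| Constant | $2$ | $1$ |
| Rayleigh, $m(p)=p\ln(e/p)$ | $e/2$ | $1/e$ |
| Gaussian | $\approx0.947$ | $\approx0.21$ |
| Student's $t_\nu$, $2<\nu<4$ | $0$ | positive for every $\beta_0>0$ |

For imaging, Theorem II.2(c) shows that, within (1), fitting Gaussian scalings to non-negative intensities loses no segmentation accuracy in the limit. For random access, the Rayleigh row describes a real-valued channel with unknown signatures and fading gains. Just above its threshold, a fraction $1/e$ of the packets can be grouped by sender, namely those received with more than average power.

## V. Conclusion

We found sharp recovery thresholds for the SMM with many random, equally likely signals. At low SNR the signals appear all at once. At higher SNR a brightness level determines which observations can be labeled, and the SMM likelihood attains it.

Our estimators involve global searches, and we have not shown that EM finds them. The low-degree bounds for GMMs in [5], [7] suggest a computational gap. Correlated spikes, unequal weights and the sharp threshold for $\lambda\le1$ remain open.

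## Appendix A. Proof of Theorem II.1

Observations can be discarded, so we may take $N=(1\pm\epsilon+o(1))N_*$. Since $c(\lambda)\asymp1/\lambda$, we have $d/L\lesssim n\lesssim d\Lambda e^\Lambda/\lambda$. Put $\lambda_k=\|x_k\|^2$. Concentration and a union bound give, w.h.p.,

$$
|\lambda_k/\lambda-1|\le L^{-7},\qquad |\langle u_k,u_l\rangle|\le L^{-7}\quad(k\ne l). \tag{4}
$$

Let $\phi_v$ be the density of $\mathcal N(0,1+v)$, let $\phi=\phi_0$, and define

$$
h_v(t)=\frac{\phi_v(t)}{\phi(t)}=\frac{e^{vt^2/(2(1+v))}}{\sqrt{1+v}},\qquad
\zeta=\frac{h_\lambda}{K},\qquad G(x)=(1+x)\ln(1+x)-x .
$$

We also set

$$
D=\int G(\zeta)\phi,\qquad M=\Lambda^\lambda=K^{o(1)},\qquad W=\{t:1/L\le\zeta(t)\le M\}.
$$

On $W$ we have $L\le t^2\le5L$. The uniform probability measure on the sphere is written $du$.

### A. Two estimates

**Lemma A.1.** *We have $N_*D=(1+o(1))\frac d2\ln\Lambda$ and $\int_WG(\zeta)\phi=(1-o(1))D$.*

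*Proof.* Put $s_1=\Lambda+\ln(1+\lambda)/(2\lambda)$ and substitute $s=t^2/(2(1+\lambda))-s_1$, so that $\zeta=e^{\lambda s}$. For $f\ge0$,

$$
\int f(\zeta)\phi=\frac{e^{-s_1}}{K\sqrt{\pi s_1}}\int_{-s_1}^\infty\frac{f(e^{\lambda s})\,e^{-(1+\lambda)s}}{\sqrt{1+s/s_1}}\,ds. \tag{5}
$$

For $f=G$, the numerator is at most $e^{(\lambda-1)s}$ when $s<0$, and at most $(1+\lambda s)e^{-s}$ when $s>0$. Two integrations by parts give its integral over the line:

$$
\frac1\lambda\int_0^\infty G(x)x^{-2-1/\lambda}dx
=\frac1{1+1/\lambda}\int_0^\infty\frac{x^{-1/\lambda}}{1+x}dx
=\frac{\pi}{(1+1/\lambda)\sin(\pi/\lambda)}\asymp\lambda .
$$

The two bounds show that the square root in (5) changes this by a factor $1+o(1)$. They also show that the ranges $s>\ln\Lambda$ and $s<-(\ln L)/\lambda$ are negligible. Comparison with (2) completes the proof. ∎

Next we show that a slightly misaligned direction collects almost no evidence. Put $b=2\sqrt{1+\lambda}$, $\delta=\Lambda^{-1+\epsilon/2}$, $t_i=\langle u_{z_i},y_i\rangle$, and

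$$
\zeta_r(t)=\mathbb E\min\{\zeta(rt+\sqrt{1-r^2}\,\xi),M\},\qquad \xi\sim\mathcal N(0,1).
$$

If $r=\langle u,u_{z_i}\rangle$, then $\zeta_r(t_i)$ is the conditional mean of $\min\{\zeta(\langle u,y_i\rangle),M\}$ given the spikes, $z_i$ and $t_i$.

**Lemma A.2.** *There are $c>0$ and $\eta_K\to0$ such that, w.h.p., the following event $\mathcal E_k$ holds for every $k$:*

$$
\sum_{i\in T_k}\ln(1+b\,\zeta_r(t_i))\le d\,(K^{-c}+\eta_Kr^2)\qquad\text{for all }r^2\le1-\delta .
$$

*Proof.* Let $\rho=(1+1/\lambda_0)/2$, $\gamma=(1-\rho)\delta$ and $g=\rho\lambda/(2(1+\lambda))$. The inequality $\min\{\zeta,M\}\le M^{1-\rho}\zeta^\rho$ and a Gaussian integral give

$$
b\,\zeta_r(t)\le Ae^{g\omega t^2},\qquad
A=\frac{bM^{1-\rho}K^{-\rho}}{\sqrt{1-\rho}},\qquad
\omega=\frac{r^2}{1-\rho(1-r^2)} .
$$

Here $\omega\le1-\gamma$ and $\omega\lesssim r^2$. Put $V(t)=\ln(1+Ae^{g(1-\gamma)t^2})$. Convexity in $\omega$ yields

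$$
\ln(1+b\,\zeta_r(t))\le A+O(r^2)\,V(t).
$$

W.h.p. all $|T_k|\le2n$, and $2nA\le dK^{-c}$ because $\rho>1/\lambda_0$. It remains to show that $\max_k\sum_{i\in T_k}V(t_i)=o(d)$.

Set $\kappa=(1+\gamma)/(\rho\lambda)\le1$. From $\ln(1+x)\le x^\kappa/\kappa$ we obtain

$$
V(t)\lesssim\lambda\Lambda^2e^{-(1+\gamma)\Lambda}\exp\frac{(1-\gamma^2)t^2}{2(1+\lambda)} .
$$

Also $V(t)\le1+t^2/2$ and $\gamma\gtrsim1/L$. Hence, for $\tau=L^{-4}$ and $t\sim\phi_{\lambda_k}$, (4) gives

$$
n\,\mathbb E[Ve^{\tau V}]\lesssim d\,\gamma^{-1}\Lambda^3e^{-\gamma\Lambda}=o(d).
$$

Given the spikes, the sum over $T_k$ has moment generating function at $\tau$ at most $\exp(\tau n\mathbb E[Ve^{\tau V}])$. It therefore exceeds $o(d)+2L^5$ with probability at most $K^{-2}$. ∎

### B. Recovery above the threshold

Let $w=\zeta\mathbf 1_W$ and $\bar w=\int w\phi$. Since $w\lesssim L\,G(w)$, we have $N\bar w\le dL^2$. Define

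$$
R(u)=e^{-N\bar w}\prod_i\bigl(1+w(\langle u,y_i\rangle)\bigr),\qquad
\mathcal B(v)=\Bigl\{u:\langle u,v\rangle^2\ge1-\frac1{\Lambda\ln\Lambda}\Bigr\}.
$$

Accept a unit vector $v$ if $\int_{\mathcal B(v)}R\,du>e^d$. The estimator returns a maximal set of accepted vectors whose pairwise inner products have modulus at most $1/2$. We condition on spikes satisfying (4).

*False directions are rejected.* Write $r_k=\langle u,u_k\rangle$, and let $\mathcal F$ be the set of $u$ with $\max_kr_k^2\le1-\delta$. For $u\in\mathcal F$, put $J=\{k:r_k^2\ge L^{-5}\}$. By (4) and Gershgorin's theorem, the sum of $r_k^2$ over at most $L^7$ indices is at most $2$. Hence $|J|\le2L^5$ and $\sum_{k\in J}r_k^2\le2$.

Given the labels, different clusters are independent. For $k\in J$, we keep the indicator of $\mathcal E_k$ and condition on the $t_i$. By Lemma A.2, these clusters together contribute a factor $e^{o(d)}$ to the expectation. For $z_i\notin J$, we use $h_{\lambda_kr_k^2}\le1+O(L^{-3})$ on $W$, so the factor of observation $i$ has mean at most $1+\bar w(1+O(L^{-3}))$. Therefore

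$$
\mathbb E\bigl[R(u)\,\mathbf 1_{\cap_k\mathcal E_k}\bigr]\le e^{o(d)}\qquad(u\in\mathcal F).
$$

By Markov's inequality, $\int_{\mathcal F}R\,du\le e^d$ w.h.p. Every accepted vector then lies within angle $o(1)$ of some $\pm u_k$.

*True directions are accepted.* A covering argument shows that $\mathcal B(u_k)$ has measure at least $(9\Lambda\ln\Lambda)^{-d/2}$. Let $\xi_i\in[0,L]$ be the average of $\ln(1+w(\langle u,y_i\rangle))$ over $u\in\mathcal B(u_k)$. By Jensen's inequality,

$$
\ln\int_{\mathcal B(u_k)}R\,du\ge\sum_i\xi_i-N\bar w-(1+o(1))\tfrac d2\ln\Lambda . \tag{6}
$$

On $W$ we have $\phi_v\ge\phi$ for $0\le v\le2\lambda$. For $u\in\mathcal B(u_k)$ we also have $\phi_{\lambda_kr_k^2}\ge(1-o(1))\phi_\lambda$ on $W$, because the exponents differ by $O(1/\ln\Lambda)$. The density of $\langle u,y_i\rangle$ on $W$ is thus at least $(1-1/K+(1-o(1))\zeta)\phi$. Using $x\ln(1+x)\le2G(x)$ and Lemma A.1, we get

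$$
\mathbb E\xi_i\ge\bar w+(1-o(1))D .
$$

By the lower Chernoff bound, $\sum_i\xi_i\ge N\bar w+(1-o(1))ND-d$, except with probability $e^{-d/(4L^3)}$. So w.h.p., for all $k$, the right side of (6) is at least $(\epsilon/3)\,d\ln\Lambda>d$.

The returned set therefore contains exactly one vector near each pair $\pm u_k$. This proves (a). ∎

### C. Impossibility below the threshold

By symmetry it suffices to treat $k=1$. Reveal $\lambda_1$ and $x_2,\dots,x_K$, which leaves $u_1$ uniform. We use $\lambda_1$ in place of $\lambda$ in the definitions above; by (4), this changes $N_*$ by a factor $1+o(1)$. Put

$$
q(y)=\frac1K\sum_{l\ge2}h_{\lambda_l}(\langle u_l,y\rangle)\ge\frac1b,\qquad
\bar q=q+\frac1K,\qquad
\mathcal L(u)=\prod_i\frac{q(y_i)+\zeta(\langle u,y_i\rangle)}{\bar q(y_i)} .
$$

This is the likelihood ratio against the model with $x_1=0$. The posterior of $u_1$ is $\mathcal L(u)\,du/Z$, where $Z=\int\mathcal L\,du$. Since $Z$ is itself a likelihood ratio, $\mathbb P(Z<1/d)\le1/d$. Call $u$ *typical* if

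$$
\ln\mathcal L(u)\le\bigl(1-\tfrac{2\epsilon}3\bigr)\tfrac d2\ln\Lambda
\quad\text{and}\quad
\sum_i\ln_+\frac{\zeta(\langle u,y_i\rangle)}M\le\frac d{\sqrt\Lambda}. \tag{7}
$$

**Lemma A.3.** *W.h.p., $u_1$ is typical.*

*Proof.* Condition on spikes satisfying (4). On $\{\zeta>M\}$, the density of $\langle u_1,y_i\rangle$ is at most $2\zeta\phi$. By (5), the second sum in (7) has mean $O(ND/\Lambda)=o(d/\sqrt\Lambda)$. This gives the second condition.

Let $\mathbb E_0$ denote expectation for $y\sim\mathcal N(0,I)$. Write $t=\langle u_1,y\rangle$ and $x=(\zeta(t)-1/K)/\bar q(y)$. Then $\ln\mathcal L(u_1)$ is a sum of $N$ i.i.d. terms with mean $\mathbb E_0[\bar q\,G(x)]$. Convexity of $G$, together with $G(as)\le a^2G(s)$ for $a\ge1$ and $s\ge0$, gives

$$
\bar q\,G(x)\le\frac{G(\zeta(t))}{\min\{1,\bar q\}}+\frac b{K^2}. \tag{8}
$$

Let $\tilde q\le q$ be obtained by capping each $h_{\lambda_l}$ at $\sqrt K$. Then $\mathbb E_0\tilde q\to1$, because $\Lambda\to\infty$. By Šidák's inequality [15], nondecreasing functions of the moduli of two jointly Gaussian centered variables have nonnegative covariance. Both the capped function and the remainder are of this kind. Capping therefore cannot increase the covariance of two different terms, which before capping equals

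$$
(1-\langle x_l,x_{l'}\rangle^2)^{-1/2}-1\le L^{-12}.
$$

Thus $\operatorname{Var}_0\tilde q\le L^{-12}+K^{-1/2}$, and $\tilde q\ge1-o(1)$ except with probability $O(L^{-10})$.

The logarithm of each capped term is $O(\sqrt L)$-Lipschitz in $\langle u_l,y\rangle$. By (4), moving $t$ within $[-L,L]$ changes $\tilde q$ by a factor $1+o(1)$. The same probability bound therefore holds conditionally on any $|t|\le L$.

On the exceptional event, and for $|t|>L$, we use $\bar q\ge1/b$ in (8). By (5), these contributions are $o(D)$. Hence

$$
\mathbb E\ln\mathcal L(u_1)\le(1+o(1))ND=(1-\epsilon+o(1))\tfrac d2\ln\Lambda .
$$

Finally, $(1+x)\ln^2(1+x)\lesssim G(x)\ln(e+x)$ for $x\ge-1/2$. With (5) and (8), this bounds the variance by $O(NbLD)=o(d^2)$. Chebyshev's inequality gives the first condition. ∎

Let $\nu$ be the posterior restricted to typical directions, without renormalization. Fix a small $\eta>0$. We claim that w.h.p.

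$$
\nu\{u:|\langle u,u_1\rangle|\ge\eta\}\le e^{-\eta^2d/5}. \tag{9}
$$

Write $r=\langle u,u_1\rangle$, and recall that $\{|r|\ge r_0\}$ has uniform measure at most $(1-r_0^2)^{(d-1)/2}$. By the first condition in (7) and $Z\ge1/d$, the region $r^2>1-\delta$ has $\nu$-mass at most $e^{-d}$.

Now let $\eta^2\le r^2\le1-\delta$. The second condition in (7) gives $\mathcal L(u)\le e^{o(d)}\tilde{\mathcal L}(u)$, where $\tilde{\mathcal L}$ has $\zeta$ capped at $M$. Condition on the spikes, on $T_1$, and on $t_i$ for $i\in T_1$. A factor of $\tilde{\mathcal L}$ with $i\in T_1$ has mean at most $1+b\zeta_r(t_i)$. Writing $h=h_\lambda(\langle u,y\rangle)$, every other factor has mean at most

$$
1+\frac1{K-1}\,\mathbb E_0\frac{q\,(h-1)}{\bar q}
=1+\frac1{K(K-1)}\,\mathbb E_0\frac{1-h}{\bar q}
\le1+\frac b{K(K-1)} .
$$

Since $Nb/K^2=o(d)$, Lemma A.2 gives $\mathbb E[\tilde{\mathcal L}(u)\mathbf 1_{\mathcal E_1}]\le e^{o(d)}$. Integrating over the region and applying Markov's inequality proves (9).

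Let $\mathcal H$ be the set of typical directions that satisfy (9) in place of $u_1$. It depends only on the available data, and it contains $u_1$ w.h.p. For a unit vector $v$, put $\mathcal A=\{u\in\mathcal H:\langle u,v\rangle\ge\sqrt{2\eta}\}$. Two independent draws from $\nu$ conditioned on $\mathcal A$ have mean inner product at least $2\eta$. Their inner product is thus at least $\eta$ with probability at least $\eta$, so

$$
\nu(\mathcal A)\le\eta^{-1}e^{-\eta^2d/5}.
$$

A union bound over the $2K$ vectors $\pm\hat u_j$ gives $\mathbb P(\max_j\langle\hat u_j,u_1\rangle^2\ge2\eta)\to0$. This proves (b). ∎

For fixed $\lambda<1$, the divergence per observation is at most $bK^{-2}\operatorname{Var}_0h=O(K^{-2})$. If $N=o(dK^2)$, the data carry $o(d)$ nats about $u_1$. The $2K$ caps above have prior mass $e^{-\Omega(d)}$, so Fano's inequality gives the statement made after Theorem II.1.

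## Appendix B. Proof of Theorem II.2

By (H2), $d\theta^2\asymp nL$ and $\frac d2\psi(\theta m)=nL(\Psi(m)+o(1))$, uniformly for bounded $m$. By (H1), $n/L\to\infty$. For $C\subseteq[N]$ we write

$$
e(C)=\frac1n\sum_{i\in C}\alpha_i^2,\qquad \hat\theta(C)=\frac{\|Y_C\|^2}d-1 .
$$

### A. The variational problem

Bernstein's inequality and (H1) show that w.h.p. the measures $n^{-1}\sum_{i\in T_k}\delta_{\alpha_i}$ converge to the law of $\alpha$, with their second moments, uniformly in $k$. We call such labelings *regular*. They satisfy $|T_k|=(1+o(1))n$ and

$$
e(S)\le m(\min\{1,|S|/n\})+o(1)\qquad\text{for all }k\text{ and }S\subseteq T_k. \tag{10}
$$

For $C\subseteq[N]$, let $S(C)$ be an intersection $C\cap T_k$ of greatest energy. Let $S'(C)$ have the greatest cardinality among the other $K-1$ intersections. Define

$$
\Gamma(C)=\Psi\bigl(e(S(C))\bigr)-\frac{|S(C)|+|S'(C)|}n .
$$

For regular labelings, $\Gamma$ is bounded and $\Gamma\le\Phi_*+o(1)$. Call $C$ *faithful* if $\Gamma(C)\ge\Phi_*-o(1)$. If the average of $\Gamma$ over $K$ sets is at least $\Phi_*-o(1)$, then all but $o(K)$ of them are faithful. Let $B$ be the set of bright observations, and $B_k=B\cap T_k$.

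**Lemma B.1.** *We have $\mathbb P(s_*\alpha^2=1)=0$, $p_*=\mathbb P(s_*\alpha^2>1)$ and $m_*=\mathbb E[\alpha^2;\,s_*\alpha^2>1]$. For every faithful $C$ there is a $k$ with $|(C\cap T_k)\triangle B_k|=o(n)$ and $\max_{l\ne k}|C\cap T_l|=o(n)$.*

*Proof.* The number $\Phi_*$ is the maximum of $\Psi(\mathbb Ef\alpha^2)-\mathbb Ef$ over functions $0\le f(\alpha)\le1$. If $f_*$ attains it, strict convexity of $\Psi$ gives

$$
\Psi(\mathbb Ef\alpha^2)-\mathbb Ef\ge\Phi_*+\mathbb E(f-f_*)(s_*\alpha^2-1),
$$

with strict inequality unless $\mathbb Ef\alpha^2=m_*$. The last expectation is nonnegative for the indicators of $\{s_*\alpha^2>1\}$ and $\{s_*\alpha^2\ge1\}$. Both indicators therefore have energy $m_*$ and mass $p_*$.

For faithful $C$, (10) and uniqueness of $p_*$ force $|S'|=o(n)$, $|S|/n\to p_*$ and $e(S)\to m_*$. If $S\subseteq T_k$, then

$$
\sum_{i\in S\triangle B_k}|s_*\alpha_i^2-1|=s_*n\bigl(e(B_k)-e(S)\bigr)-\bigl(|B_k|-|S|\bigr)=o(n).
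$$

Since $s_*\alpha^2$ has no atom at $1$, this implies $|S\triangle B_k|=o(n)$. ∎

### B. An inequality for all segmentations

Fix a constant $\mu>0$, put $\vartheta=\mu\theta$, and define

$$
\ell(C)=\frac d2\Bigl[\psi(\vartheta)+\psi'(\vartheta)\bigl(\hat\theta(C)-\vartheta\bigr)\Bigr].
$$

For a unit vector $v\in\mathbb R^N$, let $\ell(v)$ be the log-likelihood ratio of i.i.d. rows $\mathcal N(0,I+\vartheta vv^{\mathsf T})$ against white noise. For nonempty $C$, $\ell(C)$ is the maximum of $\ell(v)$ over $v$ supported on $C$. Also $\ell(\emptyset)\le0$.

Let $\rho$ be a law on labelings, with possibly empty clusters $C_1,\dots,C_K$. With $H$ denoting entropy, put

$$
\bar\pi_j=\mathbb E_\rho|C_j|/N,\qquad \mathcal K(\rho)=NH(\bar\pi)-H(\rho)\in[0,NL].
$$

**Lemma B.2.** *Under (H1) and (H2), w.h.p.,*

$$
\sum_{C\subseteq[N]}\binom N{|C|}^{-1}\exp\Bigl(\ell(C)-nL\,\Gamma(C)-o(1)(n+|C|)L\Bigr)\le1. \tag{11}
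$$

*On this event, simultaneously for all $\rho$,*

$$
\mathbb E_\rho\sum_j\ell(C_j)\le nL\,\mathbb E_\rho\sum_j\Gamma(C_j)+\mathcal K(\rho)+o(NL). \tag{12}
$$

*Proof.* Condition on a regular labeling. The rows of $Y$ are i.i.d. centered Gaussian with covariance

$$
\Sigma=I+\frac\theta n\sum_ka_ka_k^{\mathsf T},\qquad a_k=(\alpha_i\mathbf 1\{i\in T_k\})_i .
$$

In particular, $\|\Sigma-I\|\lesssim\theta$. Let $\Delta(C)=\|Y_C^{\mathsf T}Y_C/d-\Sigma_C\|$. The standard covariance bound [16, Sec. 4.7] states that, with probability at least $1-2e^{-s}$,

$$
\Delta(C)\lesssim\sqrt{\frac{|C|+s}d}+\frac{|C|+s}d. \tag{13}
$$

We apply (13) to all sets $C$, with $s=\ln\binom N{|C|}+|C|+n$, noting that $\ln\binom N{|C|}\le|C|L+n$. We also apply it to all unions $U$ of $J$ true clusters, with $s=2JL$. W.h.p., for all these sets,

$$
d\theta\,\Delta(C)\lesssim(n+|C|)L,\qquad \Delta(U)\lesssim\sqrt{nJ/d}+nJ/d. \tag{14}
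$$

*Discretization.* Fix a small $\eta>0$. Take an $\eta$-net $\mathcal V_C$ of the unit sphere of $\mathbb R^C$, of size at most $(3/\eta)^{|C|}$. Restricting the quadratic form of $Y_C^{\mathsf T}Y_C/d-I$ to the net loses at most $2\eta$ times its norm. By (14),

$$
\ell(C)\le\max_{v\in\mathcal V_C}\ell(v)+O(\eta)(n+|C|)L. \tag{15}
$$

*Large intersections.* Let $C^+$ be the union of the intersections $C\cap T_k$ of energy at least $\eta$. By (10), their number $J$ is $O_\eta(|C|/n)$. Write $v=v^++v^-$, where $v^+$ is the restriction of $v$ to $C^+$. Let $\ell^+(v)$ be the log-likelihood ratio for the covariance $I+\vartheta v^+v^{+\mathsf T}$. Convexity of $\psi$ gives

$$
\ell^+(v)\le\tfrac d2\,\psi\bigl(\theta\,e(S(C))+\Delta(C^+)\bigr).
$$

We use $\psi(a+x)\le\psi(a)+ax+\psi(x)$, the bound $\psi(x)\le\min\{x,x^2\}$, and the second part of (14). They give

$$
\ell^+(v)\le nL\,\Psi\bigl(e(S(C))\bigr)+o(1)(n+|C|)L. \tag{16}
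$$

*Small intersections.* Let $\xi_1,\xi_2$ be the projections of one row on the directions of $v^+$ and $v^-$; a zero part is omitted. They involve different true clusters, so they are independent. Their variances are $1+O(\theta)$ and $1+\theta_2$, where $0\le\theta_2\le\eta\theta$.

The row's factor in $e^{\ell(v)-\ell^+(v)}$ is $p(\xi_2\mid\xi_1)/\phi(\xi_2)$, where $p$ is the conditional density under the covariance $I+\vartheta vv^{\mathsf T}$. This density is $\mathcal N(\kappa\xi_1,1+\tau)$ with $0\le\kappa,\tau\le\vartheta$. For some $0\le\theta_3\lesssim\theta$, the factor therefore has mean

$$
\int\phi_{\theta_3}h_{\theta_2}=(1-\theta_2\theta_3)^{-1/2}.
$$

Multiplying over the rows gives

$$
\mathbb E\,e^{\ell(v)-\ell^+(v)}\le e^{O(\eta)nL}. \tag{17}
$$

*Counting.* A uniformly chosen set $C$ of size $c$ contains a given set $S$ with probability at most $(c/N)^{|S|}$. Summing over subsets of pairs of true clusters,

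$$
\binom Nc^{-1}\sum_{|C|=c}K^{|S(C)|+|S'(C)|}\le K^2(1+c/n)^{4n}\le K^2e^{4c}.
$$

Together with (17) and Markov's inequality, this shows that w.h.p.

$$
\sum_{C\ne\emptyset}\binom N{|C|}^{-1}\Bigl(\frac\eta{3e^5}\Bigr)^{|C|}K^{|S(C)|+|S'(C)|}\sum_{v\in\mathcal V_C}e^{\ell(v)-\ell^+(v)}\le e^{O(\eta)nL}.
$$

Inserting (15) and (16) gives (11) with $O(\eta)$ in place of $o(1)$. We then let $\eta\to0$ slowly.

For (12), Jensen's inequality applied to (11) gives, for each $j$,

$$
\mathbb E_\rho[\ell(C_j)-nL\Gamma(C_j)]\le\mathbb E_\rho\ln\binom N{|C_j|}-H(C_j)+o(1)(n+N\bar\pi_j)L .
$$

Sum over $j$, using $\mathbb E_\rho\ln\binom N{|C_j|}\le N\bar\pi_j\ln(e/\bar\pi_j)$ and $\sum_jH(C_j)\ge H(\rho)$. ∎

### C. Limits for all estimators

Let $F(Y)$ be the Kullback–Leibler divergence of the law of $Y$ from white noise. Let $z'$ be a draw from the posterior of $z$, with clusters $T'_j$. The next lemma does not require uniqueness of $p_*$.

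**Lemma B.3.** *Under (H1) and (H2), $F(Y)=NL(\Phi_*+o(1))$. W.h.p., all but $o(K)$ of the $T_j'$ are faithful.*

*Proof.* Given $z$, the columns in a fixed set $S$ have divergence $\frac d2\sum_k\psi(\theta e(S\cap T_k))$. Forgetting their labels costs at most $|S|L$. By Jensen's inequality,

$$
F(Y)\ge F(Y_S)\ge\frac{Kd}2\,\psi\Bigl(\frac\theta N\sum_{i\in S}\alpha_i^2\Bigr)-|S|L. \tag{18}
$$

The best choice of $S$ gives the lower bound.

Take $\mu=m(1)$. By (H1), $e(T_k)\to\mu$ in mean square. The chain rule therefore gives

$$
F(Y)=NL\Psi(\mu)-NL+H(z\mid Y)+o(NL). \tag{19}
$$

For nonempty $T_k$, testing on the direction of $a_k$ shows that $\|Y_{T_k}\|^2$ is at least $1+\theta e(T_k)$ times a $\chi^2_d$ variable. A cluster is empty with probability at most $e^{-n}\le1/d$. It follows that

$$
\mathbb E\Bigl(\Psi(\mu)-\frac1{NL}\sum_k\ell(T_k)\Bigr)_+\to0 .
$$

The same holds for the $T'_j$, because $(z',Y)$ has the law of $(z,Y)$. Apply (12) with $\rho$ the posterior. W.h.p.,

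$$
\Psi(\mu)-1+\frac{H(\rho)}{NL}\le\frac1K\,\mathbb E_\rho\sum_j\Gamma(T'_j)+o(1)\le\Phi_*+o(1).
$$

The left side is bounded, and by (19) its mean is $F(Y)/(NL)+o(1)$. With (18), all three expressions converge in probability to $\Phi_*$. Both claims follow. ∎

*Proof of Theorem II.2(a).* Let $C_1,\dots,C_K$ be the estimated clusters, and fix $A>1$. At most $K/A$ of them are larger than $An$. W.h.p., these account for at most $2N/A$ correct labels.

For each remaining $j$, let $Q_j(z)$ be a largest set of the form $(C_j\cap T_k)\setminus B$. Given $Y$, the labelings $z$ and $z'$ are i.i.d. The Cauchy–Schwarz inequality gives

$$
\bigl(\mathbb E[\,|Q_j(z)|\mid Y]\bigr)^2\le An\;\mathbb E[\,|Q_j(z)\cap Q_j(z')|\mid Y].
$$

If $Q_j(z')$ lies in a faithful cluster of $z'$, Lemma B.1 bounds the intersection by $o(n)$. The other clusters of $z'$ contain $o(N)$ observations w.h.p., and the sets $Q_j(z')$ are disjoint. Hence $\mathbb E\sum_j|Q_j(z)\cap Q_j(z')|=o(N)$. A second use of Cauchy–Schwarz gives $\mathbb E\sum_j|Q_j(z)|=o(N)$. Now let $A\to\infty$. ∎

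*Proof of Theorem II.2(b).* Fix $a>0$ with $a^2s_*<1$, and append $\lfloor\eta N\rfloor$ fresh observations with scaling $a$. By Lemma B.3, the enlarged sample has divergence

$$
NL\max_{p,\ 0\le t\le\eta}\bigl[\Psi(m(p)+a^2t)-p-t\bigr]+o(NL).
$$

For small fixed $\eta$, this maximum equals $\Phi_*$. Indeed, near $p_*$ the bracket decreases in $t$, and away from $p_*$ the function $\Phi$ is bounded away from $\Phi_*$.

Divergence from a product measure is superadditive. By the chain rule, one fresh observation $y$ therefore has expected divergence $o(L)$ from white noise, conditionally on $Y$. For fixed $\gamma>0$, the event

$$
\max_j\langle\hat u_j,y\rangle^2>2(1+\gamma)L
$$

has probability at most $2K^{-\gamma}$ under white noise. By data processing, its true probability tends to zero. If the label $k$ of $y$ satisfies $a^2\max_j\langle\hat u_j,x_k\rangle^2>2(1+\gamma)L$, the event has conditional probability at least $1/2$. The expected fraction of such $k$ thus tends to zero. Let $\gamma\downarrow0$ and $a^{-2}\downarrow s_*$. ∎

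### D. Optimality of maximum likelihood

Choose $\mu$ so that $\Psi(\mu)=1+\Phi_*$, that is,

$$
\Psi(\mu)-\Psi(m_*)=1-p_*, \tag{20}
$$

and keep $\vartheta=\mu\theta$. We first show that some partition attains the bound (12).

**Lemma B.4.** *W.h.p., some partition into $K$ sets has $\sum_j\|Y_{C_j}\|^2\ge Kd\,(1+\vartheta-o(\theta))$.*

*Proof.* Let $f(Y)$ be the maximum of $\sum_j\|Y_{C_j}\|$ over partitions. This function is convex, $\sqrt K$-Lipschitz in Frobenius norm, and invariant under sign changes of columns. Put

$$
\Xi(Y)=\frac{f(Y)-K\sqrt{d(1+\vartheta)}}{K\theta\sqrt d}.
$$

By Cauchy–Schwarz, it suffices to prove $\Xi(Y)\ge-o(1)$ w.h.p.

*A planted model.* Define $\tilde Y$ by replacing every dim scaling with $\sqrt{(\mu-m_*)/(1-p_*)}$, or with $0$ if $p_*=1$. Its clusters have energy tending to $\mu$ in mean square. Testing the true partition, as in Lemma B.3, gives $\mathbb E\,\Xi(\tilde Y)\ge-o(1)$.

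The variational problem for $\tilde Y$ still has value $\Phi_*$. To see this, select a bright part of mass $p$ and energy $m\le m_*$, together with a fraction of the dim part. By convexity, it suffices to consider the fractions $0$ and $1$. The fraction $1$ is no better, because (20) gives

$$
\Psi(m+\mu-m_*)-\Psi(m)\le1-p_* .
$$

Lemma B.3 and (18) now give $F(\tilde Y)-F(Y_B)=o(NL)$. This difference is the expected divergence of the dim columns of $\tilde Y$ from white noise, given $Y_B$.

*Transfer to $Y$.* Let $Y^0$ be $Y$ with the signal removed from its dim columns. Talagrand's inequality [17] bounds the squared quadratic Wasserstein distance to a standard Gaussian by twice the divergence. Applying it conditionally on $Y_B$,

$$
\mathbb Ef(Y^0)\ge\mathbb Ef(\tilde Y)-o(\sqrt{KNL})=\mathbb Ef(\tilde Y)-o(K\theta\sqrt d).
$$

Write $Y=Y^0+E$. Changing the signs of the dim columns shows that $f(Y^0-E)$ has the law of $f(Y)$. Convexity gives $\mathbb Ef(Y)\ge\mathbb Ef(Y^0)$, so $\mathbb E\,\Xi(Y)\ge-o(1)$.

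*Concentration.* Represent $Y=W\Sigma^{1/2}$, with $W$ white and independent of $z$. Then $\mathbb E\|Y-W\|_{\mathrm F}^2\lesssim Kd\theta^2$, and the Gaussian Poincaré inequality gives $\operatorname{Var}f(W)\le K$. Hence $\Xi(Y)$ has bounded variance. Applying (12) to point masses, followed by Cauchy–Schwarz, gives $\Xi(Y)\le o(1)$ w.h.p. Therefore $\mathbb E\,\Xi(Y)_+\to0$. With the lower bound on the mean, this gives $\mathbb E|\Xi(Y)|\to0$. ∎

*Proof of Theorem II.2(c).* Let $(\hat\pi_j,\hat x_j,\hat\sigma^2)$ be the MLE, with covariances $\hat\Sigma_j$ and spike directions $w_j$. Let $\rho$ be the product law on labelings whose marginals are the responsibilities $\rho_{ij}$.

Stationarity under a common rescaling of the covariances gives $\sum_{i,j}\rho_{ij}\,y_i^{\mathsf T}\hat\Sigma_j^{-1}y_i=Nd$. Since $I-w_jw_j^{\mathsf T}\preceq\hat\sigma^2\hat\Sigma_j^{-1}\preceq I$,

$$
\|Y\|_{\mathrm F}^2-\mathbb E_\rho\sum_j\|Y_{C_j}\|^2\le Nd\,\hat\sigma^2\le\|Y\|_{\mathrm F}^2 .
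$$

By (14), the subtracted term is $O(Kd)=o(Nd)$. Also $\|Y\|_{\mathrm F}^2/(Nd)\to1$, since $\lambda/d\to0$. Thus $\hat\sigma^2\to1$.

Let $\mathcal L$ be the maximal log-likelihood minus the log-likelihood of $\mathcal N(0,\hat\sigma^2I)$. Because $\ln h_v(t)\le t^2/2$, every labeling $z'$ with $\rho(z')>0$ and clusters $C_j$ satisfies

$$
\mathcal L\le\frac1{2\hat\sigma^2}\sum_j\|Y_{C_j}\|^2+\sum_i\ln\hat\pi_{z_i'}-\ln\rho(z'). \tag{21}
$$

The $\rho$-average of the last two terms is at most $-\mathcal K(\rho)$.

For a competing parameter, keep $\hat\sigma^2$ and use equal weights. Point the spikes along the leading singular vectors of the partition in Lemma B.4, with squared norms $\hat\sigma^2(d/n-1)$. Since $\ln(d/n)=\ln(2\beta L/\theta^2)=o(L/\theta)$, we get

$$
\mathcal L\ge\frac{Kd(1+\vartheta)}{2\hat\sigma^2}-NL-o(NL/\theta). \tag{22}
$$

Combine (21) and (22), and multiply by $\hat\sigma^2\psi'(\vartheta)\asymp\theta$. The result is

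$$
\mathbb E_\rho\sum_j\ell(C_j)\ge NL(1+\Phi_*)-\psi'(\vartheta)\bigl(NL-\mathcal K(\rho)\bigr)-o(NL).
$$

Comparing with (12), and using $1-\psi'(\vartheta)=1/(1+\vartheta)$, we obtain

$$
nL\,\mathbb E_\rho\sum_j\bigl(\Phi_*-\Gamma(C_j)\bigr)+\frac{NL-\mathcal K(\rho)}{1+\vartheta}\le o(NL). \tag{23}
$$

Both terms are at least $-o(NL)$. In particular, $H(\rho)\le NL-\mathcal K(\rho)=o(NL)$.

The labeling $\hat z$ of largest responsibilities is a mode of $\rho$, so $-\ln\rho(\hat z)\le H(\rho)=o(NL)$. We can therefore use (21) at $\hat z$ and repeat the argument for the point mass at $\hat z$. Then (23) shows that all but $o(K)$ of the $\hat C_j$ are faithful.

If $p_*>0$, each faithful cluster contains almost all of one $B_k$, so different faithful clusters correspond to different $k$. This proves (c). If $p_*=0$, there are no bright observations. ∎

### E. Signal estimation

*Proof of Theorem II.2(d).* Let $\hat C_j$ be faithful and matched to $k$. It contains a subset of $B_k$ of size at most $p_*n$ and energy $m_*-o(1)$. By (14) with $J=1$,

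$$
\hat\theta(\hat S_j)\ge\theta\,(m_*-o(1)).
$$

Keeping one term of (11), now with $\mu=m_*$, gives $\Psi(m_*)\le\Gamma(\hat S_j)+p_*+o(1)$. Thus $\hat S_j$ is faithful. It lies in $\hat C_j$ and has at most $p_*n$ elements, so $|\hat S_j\triangle B_k|=o(n)$.

There are only $e^{o(nL)}$ pairs $(k,S)$ with $|S\triangle B_k|=o(n)$. Apply (13) to $Y_S$ with the extra column $g_k=\sqrt{d/\lambda}\,x_k$. W.h.p., all these sample covariances are within $o(\theta)$ of their means.

Let $a$ be the restriction of $a_k$ to $\hat S_j$, and let $v$ be the leading right singular vector of $Y_{\hat S_j}$. By (10), $\Sigma_{\hat S_j}$ is within $o(\theta)$ of $I+(\theta/n)aa^{\mathsf T}$. Consequently,

$$
\frac{\|Y_{\hat S_j}v\|^2}d=1+\theta m_*+o(\theta),\qquad
\frac{\langle a,v\rangle^2}n\to m_*,\qquad
\frac{\langle g_k,Y_{\hat S_j}v\rangle}d=\sqrt{\frac\theta n}\,\langle a,v\rangle+o(\theta).
$$

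Since $\hat u_j$ is the direction of $Y_{\hat S_j}v$, we conclude that

$$
\langle\hat u_j,x_k\rangle^2=(1+o(1))\frac{\lambda\theta m_*}{1+\theta m_*}=(2s_*+o(1))L .\qquad∎
$$
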